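\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,float,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\Amin}{A_{\min}}
\newcommand{\hp}{\widehat p}
\newcommand{\hA}{\widehat A}
\newcommand{\tG}{\widetilde G}
\DeclareMathOperator{\Var}{Var}

\title{Network recovery from voter model dynamics\\ on general graphs with comparable degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
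\maketitle

\begin{abstract}
We study exact recovery of an undirected $n$-vertex graph from $M$ independent voter model trajectories of length $T$. We assume that all degrees are within a constant factor of a number $d$, and we assume nothing about mixing or geometry. Call a round \emph{effective} for a vertex if its neighbors are not unanimous. We give an efficient algorithm which, with high probability, reports no false edge and recovers the graph once every vertex has had $Cd^2\log n$ effective rounds. For $d\ge n^\delta$, we prove that recovery fails if even one vertex has had fewer than $cd^2\log n$. This lower bound holds for each fixed graph, against all estimators that report a false edge with probability at most $n^{-2}$. It holds against all estimators for random graphs with independent edges of arbitrary probabilities at most $0.99$.

Consequently, for $d\ge n^\delta$ and $\tau\le d^2$, the threshold is $M\tau\asymp d^2\log n$, where $\tau$ is the smallest expected coalescence time of a neighborhood, truncated at $T$. For connected graphs of bounded degree, the threshold for error probability $1/n$ is $M\kappa\asymp\log n$, where $\kappa$ is the smallest expected number of original opinions that visit a vertex. For undirected graphs in these two degree regimes, this answers a question of Du, Ha and Sol\'e-Pi, who found the threshold for directed Erd\H{o}s--R\'enyi graphs.
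\end{abstract}

\tableofcontents

\section{Introduction and main results}

In the \emph{voter model} \cite{CS73,HL75}, the vertices of a graph repeatedly copy the opinions of random neighbors. Du, Ha and Sol\'e-Pi \cite{DHS25} asked how much of this process must be watched in order to reconstruct the graph. For a directed Erd\H{o}s--R\'enyi graph of mean degree $n^\delta\le d\le c_0n$, observed through $M$ trajectories of length $T$, they showed that the threshold is
\begin{equation}\label{eq-DHS}
M\cdot\min\{T,n\}\asymp d^2\log n\,.
\end{equation}
Their proofs use that the random walk mixes in a bounded number of steps, so that every neighborhood resembles the whole population. They left open the problem of deciding when a general graph can be recovered \cite[Section 1.4]{DHS25}. We solve this problem, up to constant factors, for undirected graphs whose degrees are comparable and polynomially large. We also solve it for connected graphs of bounded degree, at polynomially small error probability.

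For $1\le d\le n$ and $\rho\ge1$, let $\D(n,d,\rho)$ be the set of simple undirected graphs on $[n]$ with all degrees in $[d/\rho,d]$. Write $N_v$ for the neighborhood of $v$, and $d_v=|N_v|$. A trajectory starts from a uniformly random $\mathbf x^{(0)}\in\{0,1\}^n$. In round $t\ge1$, each vertex $v$ independently picks a uniform $u\in N_v$ and sets $x_v^{(t)}=x_u^{(t-1)}$. We observe $M$ independent trajectories $(\mathbf x_m^{(0)},\dots,\mathbf x_m^{(T)})$, and $\Pb_G$ denotes their law on the graph $G$. The integers $M,T\ge1$ are arbitrary throughout.

We say that the round $(m,t)$, with $1\le t\le T$, is \emph{effective} for $v$ if $\mathbf x_m^{(t-1)}$ is not constant on $N_v$. Let
\[
A_v:=\#\{\text{rounds that are effective for }v\}\,,\qquad \Amin:=\min_v A_v\,.
\]
Our first result holds for every $d$.

\begin{theorem}\label{thm-main}
For each $\rho$ there are a constant $C$ and an algorithm with the following property. The algorithm receives the trajectories, $d$ and $\varepsilon\in(0,1/2)$, and uses $O(MTn^2\log n)$ real operations. For every $G\in\D(n,d,\rho)$, with probability at least $1-\varepsilon$, its output $\widehat G$ is a subgraph of $G$ that contains every edge $uv$ of $G$ with
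\[
A_u+A_v\ge Cd^2\log(n/\varepsilon)\,.
\]
\end{theorem}

Our second result shows that, when $d$ grows polynomially, a single vertex with too few effective rounds makes recovery impossible. Here $G-e$ is $G$ with the edge $e$ deleted.

\begin{theorem}\label{thm-negative}
For each $\rho$ and $\delta>0$ there are $c,C>0$ such that the following holds for all $d\ge n^\delta$ and every estimator $\tG$.\\
\noindent (a) Let $G\in\D(n,d,\rho)$. If $\Pb_{G-e}[\tG=G]\le n^{-2}$ for every edge $e$ of $G$, then
\[
\Pb_G\big[\tG=G,\ \Amin\le cd^2\log n\big]\le Cd^{-1/2}\,.
\]
\noindent (b) Let $G^*$ be a random graph on $[n]$ with independent edges, whose probabilities are arbitrary numbers in $[0,0.99]$ and may be known to the estimator. Then
\[
\Pb\big[\tG=G^*,\ G^*\in\D(n,d,\rho),\ \Amin\le cd^2\log n\big]\le Cd^{-1/2}\,.
\]
\end{theorem}

Some hypothesis is needed in (a), because an estimator could ignore the data and return $G$. The one we impose is met, for large $n$, by the algorithm of Theorem~\ref{thm-main} with parameters $d$, $2\rho$ and $\varepsilon=n^{-2}$. So for $d\ge n^\delta$, in either setting, the threshold for exact recovery is
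\begin{equation}\label{eq-threshold}
\Amin\asymp d^2\log n\,,
\end{equation}
and one efficient algorithm attains it on all these graphs. The graph may mix slowly, have bottlenecks or be disconnected. Part (b) covers block models and percolation on an arbitrary host graph, provided the degrees are comparable. The criterion \eqref{eq-threshold} refers to the realized trajectories, so it remains valid when $\Amin$ is not concentrated.

We next express the threshold through random walks. Start coalescing random walks from all vertices of $N_v$, and let $\mathcal C_v\le\infty$ be the time at which only one is left. Define
\[
\tau_v:=\E\min\{\mathcal C_v,T\}\,,\qquad \tau=\tau(G,T):=\min_v\tau_v\,.
\]

\begin{theorem}\label{thm-tau}
Let $G\in\D(n,d,\rho)$ have minimum degree at least $2$. The following hold with positive constants depending only on $\rho$, and in (b) also on $\delta$.\\
\noindent (a) If $M\min\{\tau,d^2\}\ge Cd^2\log(n/\varepsilon)$, then $\Pb_G[\widehat G=G]\ge1-2\varepsilon$.\\
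\noindent (b) If $n$ is large, $d\ge n^\delta$ and $M\tau\le cd^2\log n$, then any estimator as in Theorem~\ref{thm-negative}(a) succeeds with probability at most $0.1$. The same is true of every estimator in the setting of Theorem~\ref{thm-negative}(b), if $G^*$ satisfies these hypotheses with probability $1-o(1)$.\\
\noindent (c) For any $d$, if $\tau\le cd^2$, then $G$ has an edge $e$ such that every estimator satisfies
\[
\Pb_G[\tG\ne G]+\Pb_{G-e}[\tG=G]\ge\tfrac12\exp(-CM\tau/d^2)\,.
\]
\end{theorem}

Thus for $d\ge n^\delta$, whenever $\tau\le d^2$ or $M\ge C\log n$, the threshold is
\[
M\cdot\tau(G,T)\asymp d^2\log n\,.
\]
By (c), the same formula holds for all $d$ at error probability $n^{-2}$, provided $\tau\le cd^2$. For example, two walks at different vertices meet in the next step with probability at most $\rho/d$. Hence $\tau\asymp T$ for $T\le d$, and the geometry of $G$ affects the threshold only after time $d$.

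On sparse graphs a different quantity takes over. Label each initial opinion by the vertex that holds it, and let $K_v$ be the number of distinct labels held by $v$ at times $0,\dots,T$ of one trajectory. Put $\kappa=\kappa(G,T):=\min_v\E K_v$.

\begin{theorem}\label{thm-sparse}
Let $G$ be connected and not complete, with maximum degree at most $d$.\\
\noindent (a) There is $C=C(d)$ such that if $M\kappa\ge C\log(n/\varepsilon)$, then the algorithm with $\rho=d$ returns $G$ with probability at least $1-2\varepsilon$.\\
\noindent (b) There is a graph $G'\ne G$, isomorphic to $G$, such that every estimator satisfies
\[
\Pb_G[\tG\ne G]+\Pb_{G'}[\tG=G]\ge2^{-(d+2)M\kappa}\,.
\]
\end{theorem}

For bounded $d$ the threshold for error probability $1/n$ is therefore $M\kappa\asymp\log n$, even if $G$ is known up to relabeling. It is asked in \cite{DHS25} whether boundedly many trajectories can suffice for sparse graphs. At this error probability they suffice exactly when $\kappa=\Omega(\log n)$.

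\begin{corollary}\label{cor-expander}
Fix $\rho$ and $\lambda<1$. Let $G\in\D(n,d,\rho)$ with $n$ large, and suppose that $n-1$ of the eigenvalues of its random walk matrix have modulus at most $\lambda$.\\
\noindent (a) Let $d\ge n^\delta$. Then $\tau=O(\min\{T,n\})$. If $M\min\{T,n\}\ge d^2$, then $\Amin=\Omega(M\min\{T,n\})$ with probability at least $0.95$. Hence the threshold is \eqref{eq-DHS} for all $M\ge1$.\\
\noindent (b) Let $d$ be fixed. Then $\kappa\asymp T$ for $T\le\sqrt n$. Hence a single trajectory of length $O(\log n)$ determines $G$ with probability at least $1-1/n$.
\end{corollary}

\subsection{Backgrounds and related work}

\textbf{Voter model on finite graphs}. Much of this literature concerns the time to global consensus; see \cite{Oli13,CEOR13,BGKM16}. Our parameters are local, and $\tau$ can be far smaller than the consensus time. On $\mathbb Z^k$, the variable $K_v$ was used by Bramson, Cox and Griffeath \cite{BCG88} and by Maillard and Mountford \cite{MM09} to estimate the probability that a voter never changes its opinion. We bound its lower tail with Harris' inequality \cite{Har60}. Arratia \cite{Arr81} used a related argument to obtain negative correlations for coalescing walks.

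\noindent\textbf{Learning from dynamics}. Networks have been learned from cascades \cite{NS12,PH15}, from Glauber dynamics \cite{BGS18,GMM24} and from other opinion dynamics \cite{CEPT26}. The closest work is \cite{DHS25}. We take from it the problem, the use of lagged correlations, and the plan of proving impossibility by comparing $G$ with its local modifications. Its theorems concern directed graphs and are not formally implied by ours. Vojnovic and Zhou \cite{VZ22} estimate the interaction matrix of a general voter model in Frobenius norm. Their bounds involve the global consensus time and the least eigenvalue of a correlation matrix. They also point out that only updates from mixed neighborhoods are informative. Under their respective hypotheses, Theorems~\ref{thm-main} and~\ref{thm-negative} show that the number of such updates alone decides exact recovery.

Multiplicative weights were used for structure learning by Klivans and Meka \cite{KM17}. Our forecasts use the Soft-Bayes update of Orseau, Lattimore and Legg \cite{OLL17}, followed by an entropic projection as in \cite{HW01}. Correlating two residuals, so that the bias is a product of two estimation errors, is a standard idea in semiparametric statistics \cite{Rob88,CCD18}.

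\subsection{Heuristics and challenges}\label{subsec-heuristics}

\textbf{Interpretation of threshold \eqref{eq-threshold}}. Let $G$ be $d$-regular and let $uv$ be an edge. Suppose that $D$ neighbors of $v$, including $u$, currently hold the opinion of $u$. Deleting $uv$ changes the law of the next opinion of $v$ by a $\chi^2$-divergence of $(d-D)/(D(d-1)^2)$. The average of this over $u\in N_v$ is zero if $N_v$ is unanimous, and is \emph{exactly} $(d-1)^{-2}$ otherwise. On average, a round with one dissenter is worth as much as an even split. If an edge needs about $\log n$ units of information, we arrive at \eqref{eq-threshold}.

\noindent\textbf{Key challenges in the analysis}. There are three gaps in this reasoning. First, it concerns an average edge. A neighbor $u$ that almost always agrees with the majority of $N_v$ receives much less than its share.

Second, an edge is observed from both ends. One quiet vertex does not obviously produce an edge that is hard to see from either side.

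Third, if $v$ ever copies a lone dissenter $u$, then $G-uv$ is ruled out completely. Such events can occur at a constant rate per unit of information. A process that steered itself towards the edges not yet confirmed could confirm them all with $O(1)$ units each. To obtain the factor $\log n$, we must show that the voter model cannot do this on any graph.

\subsection{Technical overview}

The algorithm forecasts each opinion online, divides the forecast errors by their predicted standard deviations $\sigma$, and correlates the results. For an edge $uv$, the signal at $v$ in one round is about $d^{-1}\sigma_u^{(t)}/\sigma_v^{(t+1)}$, which may be tiny. However, along the alternating sequence $(u,0),(v,1),(u,2),\dots$ the product of these ratios telescopes, so their average is at least $1$. What one endpoint loses, the other gains. This closes the first gap, and it is the reason we work with undirected graphs.

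For the second gap we prove a maximum principle: one quiet vertex forces a quiet subgraph of average degree $\Omega(d)$. Otherwise, walks from that vertex would leave the quiet region before coalescing, and would carry outside disagreement back to it. Averaging over the quiet subgraph gives $\Omega(d^2)$ edges with little information at both ends.

For the third gap we use a switching argument, in the sense of \cite{MW90}. An opinion copied from a lone dissenter usually dies out quickly. We can then erase all confirmations of one edge while affecting far fewer than $d^2$ other edges. Double counting shows that outcomes with few unconfirmed edges are rare.

\subsection{Extensions and further questions}

Our lower bounds leave one range of degrees open: $d\to\infty$ with $d=n^{o(1)}$ and $\tau>cd^2$. In this range $O(\log n)$ trajectories suffice by Theorem~\ref{thm-tau}(a), but we do not determine the optimal number. For $d=n^{o(1)}$, including bounded $d$, our bounds match only at polynomially small error probability. It would also be interesting to treat directed graphs, where the telescoping argument is unavailable, and graphs with very unequal degrees.

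\section{Preliminaries}

We write $P(v,u)=\one\{u\in N_v\}/d_v$. The constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $\rho$, and on $\delta$ and $\lambda$ where these appear. Rounds are ordered lexicographically, and we often omit the index $m$. Let $p_v^{(t)}=\sum_uP(v,u)x_u^{(t-1)}$ for $t\ge1$, and $p_v^{(0)}=1/2$. Given the past, the opinions $x_v^{(t)}$ are independent Bernoulli variables with means $p_v^{(t)}$. In a round that is effective for $v$ we have $p_v^{(t)}\in[1/d,1-1/d]$. In any other round $p_v^{(t)}\in\{0,1\}$.

\subsection{Duality to coalescing random walks}

A \emph{site} is a triple $(m,t,v)$. For $t\ge1$ it carries an \emph{arrow}, which points to the neighbor that $v$ copies. An \emph{outcome} consists of all arrows and all initial opinions, and all outcomes are equally likely. Following the arrows back from a site gives its \emph{backward path}, which ends at time $0$ in its \emph{ancestor}. Backward paths are independent random walks until they meet, and they coincide afterwards. The \emph{progeny} of a site is the set of sites whose backward paths contain it, including the site itself.

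If the backward paths from $N_v$ have all merged, then $N_v$ is unanimous. If they have not merged by time $0$, then $N_v$ is unanimous with probability at most $1/2$. Hence
\begin{equation}\label{eq-duality}
\tfrac12\Pb[\mathcal C_v\ge t]\le\Pb[\text{round $t$ is effective for $v$}]\le\Pb[\mathcal C_v\ge t]\,,
\end{equation}
and the upper bound holds for every initial configuration. Summing gives $M\tau_v/2\le\E A_v\le M\tau_v$.

\subsection{Martingale inequalities}

For a finite adapted sequence, let $\E_{i-1}$ denote expectation given the past before step $i$. By Markov's inequality,
\begin{equation}\label{eq-super}
\text{if }\E_{i-1}e^{Z_i}\le1\text{ for all }i,\quad\text{then}\quad\Pb\Big[\sum_iZ_i>y\Big]\le e^{-y}\,.
\end{equation}
Suppose that $|\theta Y_i|\le1$ for all $i$. Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that with probability at least $1-e^{-y}$,
\begin{equation}\label{eq-freedman}
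\theta\sum_i(Y_i-\E_{i-1}Y_i)\le\theta^2\sum_i\E_{i-1}Y_i^2+y\,.
\end{equation}
In particular, if $Y_i\in[0,1]$ and $0<\theta\le1$, then each of the bounds
\begin{equation}\label{eq-relative}
\sum_iY_i\le2\sum_i\E_{i-1}Y_i+y\,,\qquad\sum_iY_i\ge(1-\theta)\sum_i\E_{i-1}Y_i-\frac y\theta
\end{equation}
holds with probability at least $1-e^{-y}$.

\section{Proof of Theorem~\ref{thm-main}}

Let $\zeta=\zeta(\rho)\in(0,1/24]$ be a constant to be chosen at the end. Set
\[
\eta=\frac{\zeta^2}d\,,\qquad L=\log\frac{2n^2}\varepsilon\,,\qquad\gamma=\frac1{40\sqrt{1+\rho}}\,,\qquad\sigma(z)=\sqrt{z(1-z)+1/d}\,.
\]
For $z\in[0,1]$ we write $z[1]=z$ and $z[0]=1-z$.

\subsection{The recovery algorithm}

Each vertex $v$ keeps a probability vector $w$ on $[n]$ with entries in $(0,\rho/d]$. It is uniform at the start and is carried over from one trajectory to the next. In round $t$, the \emph{forecast} of $v$ is $\hp=\hp_v^{(t)}=\sum_jw_jx_j^{(t-1)}$. After $y=x_v^{(t)}$ is revealed, $w$ is replaced by $w''$, where
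\begin{equation}\label{eq-update}
w'_j=w_j\Big(1-\eta+\eta\,\frac{\one\{x_j^{(t-1)}=y\}}{\hp[y]}\Big)\,,\qquad w''_j=\min\Big\{\beta w'_j,\frac\rho d\Big\}\,.
\end{equation}
Here $\hp[y]>0$, because some vertex held the opinion $y$. The entries of $w'$ sum to $1$, and $\beta\ge1$ is chosen so that those of $w''$ do as well. Such a $\beta$ exists since $n\rho/d\ge1$, and it can be found by sorting.

Put $\hp_v^{(0)}=1/2$. We \emph{flag} the times at which the forecast is uncertain:
\[
\chi_v^{(t)}=\one\Big\{\min\{\hp_v^{(t)},1-\hp_v^{(t)}\}\ge\frac1{2d}\Big\}\,,\qquad\hA_v=\sum_{m=1}^M\sum_{t=0}^T\chi_v^{(t)}\,.
\]
For $u\ne v$ and $0\le t<T$, let $q_{vu}^{(t)}$ be the sum defining $\hp_v^{(t+1)}$ with the term $j=u$ left out. Define
\begin{gather*}
Y_{vu}^{(t)}=\chi_u^{(t)}\cdot\frac{x_u^{(t)}-\hp_u^{(t)}}{\sigma(\hp_u^{(t)})}\cdot\frac{x_v^{(t+1)}-q_{vu}^{(t)}}{\sigma(q_{vu}^{(t)})}\,,\\
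\mathcal S_{uv}=\sum_{m=1}^M\sum_{t=0}^{T-1}\big(Y_{vu}^{(t)}+Y_{uv}^{(t)}\big)\,,\qquad B_{uv}=\hA_u+\hA_v+\zeta^{-4}d^2L\,.
\end{gather*}

\begin{algorithm}[H]
\caption{Recovery from normalized forecast errors}
\begin{algorithmic}[1]
\State For each vertex, compute all forecasts using \eqref{eq-update}.
\State For each pair $u\ne v$, compute $\mathcal S_{uv}$ and $B_{uv}$.
\State \textbf{Return} the graph $\widehat G$ whose edges are the pairs with $\mathcal S_{uv}>\gamma B_{uv}/d$.
\end{algorithmic}
\end{algorithm}
\noindent Each round costs $O(n^2\log n)$ operations.

\subsection{Analysis of the recovery algorithm}

We measure the quality of the forecasts by
\[
\ell_v^{(t)}=\frac{(p_v^{(t)}-\hp_v^{(t)})^2}{\sigma(\hp_v^{(t)})^2}\,,\qquad\mathcal E_v=d\sum_{m,t}\ell_v^{(t)}\,.
\]
Note that $\ell_v^{(0)}=0$. The first lemma bounds $\mathcal E_v$ with no dependence on the number of ineffective rounds.

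\begin{lemma}\label{lem-forecast}
With probability at least $1-ne^{-L}$, all pairs $u\ne v$ satisfy $\mathcal E_v\le48\zeta^2B_{uv}$ and $A_u+A_v\le2B_{uv}$.
\end{lemma}

\begin{proof}
Fix $v$. The potential $\Phi(w)=\sum_jP(v,j)\log w_j$ starts at $-\log n$ and is never positive. Passing from $w'$ to $w''$ does not decrease it. Indeed,
\[
\Phi(w'')-\Phi(w')=\sum_jw''_j\log\frac{w''_j}{w'_j}+\sum_j\big(P(v,j)-w''_j\big)\log\frac{w''_j}{\beta w'_j}\,.
\]
The first sum is a relative entropy. In the second, only indices with $w''_j=\rho/d$ contribute, and for them both factors are nonpositive.

Consider one round. Write $p=p_v^{(t)}$, $\ell=\ell_v^{(t)}$, $\pi_y=(1-\eta)\hp[y]+\eta$ and $r=p[y]/\pi_y-1$. Using $\log z\ge1-1/z$, we get
\[
\Phi(w')-\Phi(w)=p[y]\log\frac{\pi_y}{\hp[y]}+(1-p[y])\log(1-\eta)\ge\frac{\eta r}{1-\eta}\,.
\]
So the sum of $\eta r$ over all rounds is at most $\log n$.

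We claim that, conditionally on the past,
\begin{equation}\label{eq-one-round}
\E e^{-\eta r/2}\le\exp\Big(-\frac{\eta\ell}{16}+\eta^2\,\one\{\text{the round is effective for }v\}\Big)\,.
\end{equation}
If the round is not effective, then $y$ is determined. With $b=\hp[y]$ we have $\sigma(\hp)^2\ge(1-b)\pi_y$, and hence $r=(1-\eta)(1-b)/\pi_y\ge\ell/2$. This gives \eqref{eq-one-round}.

If the round is effective, let $X=\sum_{y\in\{0,1\}}(p[y]-\pi_y)^2/\pi_y$. Since $\pi_0+\pi_1=1+\eta$ and $\pi_y\ge\eta$, we have $\E r=X-\eta$, $\E r^2\le X/\eta$ and $|\eta r|\le1$. Therefore
\[
\E e^{-\eta r/2}\le\exp(-\eta X/4+\eta^2/2)\,.
\]
A value $y$ with $\hp[y]\le1/2$ satisfies $\pi_y\le2\sigma(\hp)^2$ and $|\pi_y-\hp[y]|\le\eta$. Thus $\ell\le4X+2\eta^2d\le4X+2\eta$, and \eqref{eq-one-round} follows again.

By \eqref{eq-super}, with probability at least $1-e^{-L}$ we have $\frac\eta{16}\sum\ell\le\eta^2A_v+L+\frac12\log n$, and so
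\[
\mathcal E_v\le16\zeta^2A_v+24\zeta^{-2}d^2L\,.
\]
In an effective round that is not flagged, $|p-\hp|\ge1/(2d)$ and $\sigma(\hp)^2\le3/(2d)$, so $\ell\ge1/(6d)$. Hence $A_v\le\hA_v+6\mathcal E_v$. As $\zeta\le1/24$, these two bounds give $\mathcal E_v\le32\zeta^2\hA_v+48\zeta^{-2}d^2L\le48\zeta^2B_{uv}$. When this holds for all vertices, $A_u+A_v\le(1+576\zeta^2)B_{uv}\le2B_{uv}$.
\end{proof}

Next we show that $\mathcal S_{uv}$ is close to $F_{vu}+F_{uv}$, where
\[
F_{vu}:=P(v,u)\sum_{m=1}^M\sum_{t=0}^{T-1}\chi_u^{(t)}\,\frac{\hp_u^{(t)}(1-\hp_u^{(t)})}{\sigma(\hp_u^{(t)})\,\sigma(q_{vu}^{(t)})}\,.
\]
Since $|q_{vu}^{(t)}-\hp_v^{(t+1)}|\le\rho/d$, we have
\begin{equation}\label{eq-compare}
(1+\rho)^{-1/2}\le\sigma(q_{vu}^{(t)})\big/\sigma(\hp_v^{(t+1)})\le(1+\rho)^{1/2}\,.
\end{equation}

\begin{lemma}\label{lem-score}
There is $C_1=C_1(\rho)$, not depending on $\zeta$, such that the following has probability at least $1-\varepsilon$: the conclusion of Lemma~\ref{lem-forecast} holds, and $|\mathcal S_{uv}-F_{vu}-F_{uv}|\le C_1\zeta B_{uv}/d$ for all $u\ne v$.
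\end{lemma}

\begin{proof}
Fix $u\ne v$. Let $\mathcal H_t$ be generated by the earlier trajectories, the configurations before time $t$, and the opinions $x_j^{(t)}$ with $j\ne u$. Then $Y=Y_{vu}^{(t)}$ is $\mathcal H_{t+1}$-measurable. The weights used by $v$ in round $t+1$ depend on $\mathbf x^{(t)}$ only through $x_v^{(t)}$. So $q=q_{vu}^{(t)}$ is $\mathcal H_t$-measurable, as is $\bar p=p_v^{(t+1)}-P(v,u)x_u^{(t)}$.

Below, quantities indexed by $u$ are taken at time $t$, and those indexed by $v$ at time $t+1$. We have $|\bar p-q|\le|p_v-\hp_v|+\rho/d$. By \eqref{eq-compare},
\[
\Delta:=\frac{|\bar p-q|+\rho/d}{\sigma(q)}\lesssim\sqrt{\ell_v}+d^{-1/2}\,.
\]
Averaging first over $x_v$ and then over $x_u$ gives
\begin{align*}
\E[(x_u-\hp_u)(x_v-q)\mid\mathcal H_t]={}&P(v,u)\,\hp_u(1-\hp_u)\\
&+(p_u-\hp_u)\big(\bar p-q+P(v,u)(1-\hp_u)\big)\,.
\end{align*}
So $\E[Y\mid\mathcal H_t]$ differs from the corresponding term of $F_{vu}$ by at most $\chi_u\sqrt{\ell_u}\,\Delta$. On the event of Lemma~\ref{lem-forecast}, Cauchy--Schwarz bounds the sum of these differences by a constant times
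\[
d^{-1}\sqrt{\mathcal E_u}\,\Big(\sqrt{\mathcal E_v}+\hA_u^{1/2}\Big)\lesssim\zeta B_{uv}/d\,.
\]

A Bernoulli variable $x$ with mean $p$ satisfies $\E(x-b)^2\le b(1-b)+|p-b|$ for all $b\in[0,1]$. Using this twice,
\[
\E[Y^2\mid\mathcal H_t]\le\chi_u\big(1+\sqrt{d\ell_u}\big)\big(1+\sqrt d\,\Delta\big)\lesssim\chi_u+d\ell_u+d\ell_v\,.
\]
On the same event these terms sum to $O(B_{uv})$. Since $|Y|\le d$, we may apply \eqref{eq-freedman} with $\theta=\pm\zeta/d$ and $y=L$. Outside a further event of probability $2e^{-L}$,
\[
\Big|\sum_{m,t}\big(Y-\E[Y\mid\mathcal H_t]\big)\Big|\lesssim\frac{\zeta B_{uv}}d+\frac{dL}\zeta\lesssim\frac{\zeta B_{uv}}d\,.
\]
After a union bound over ordered pairs, the total failure probability is at most $2n^2e^{-L}=\varepsilon$.
\end{proof}

The last lemma is deterministic. It says that the two directions of an edge cannot both be weak.

\begin{lemma}\label{lem-zigzag}
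If $uv$ is an edge, then $F_{vu}+F_{uv}>3\gamma(\hA_u+\hA_v)/d$.
\end{lemma}

\begin{proof}
Fix a trajectory and one of the two alternating sequences $(y_0,y_1,\dots)=(u,v,u,\dots)$ or $(v,u,v,\dots)$. Call $t$ flagged if $\chi_{y_t}^{(t)}=1$. Put $z_t=\sigma(\hp_{y_t}^{(t)})$ if $t$ is flagged, and $z_t=d^{-1/2}$ otherwise.

Time $0$ is flagged, and $z_0=\sigma(1/2)$ is the largest possible value. So $\sum_{t<T}\log(z_t/z_{t+1})\ge0$. At an unflagged time $z_t$ has the smallest possible value, so the corresponding term is nonpositive. Therefore
\begin{equation}\label{eq-zigzag}
\sum_{\text{flagged }t<T}\frac{z_t}{z_{t+1}}\ge\sum_{\text{flagged }t<T}\Big(1+\log\frac{z_t}{z_{t+1}}\Big)\ge\#\{\text{flagged }t<T\}\,.
\end{equation}

A flagged forecast satisfies $\hp(1-\hp)\ge\sigma(\hp)^2/5$, and we always have $\sigma(\hp_{y_t}^{(t)})\le\sqrt{3/2}\,z_t$. Also $P(u,v),P(v,u)\ge1/d$. By \eqref{eq-compare}, the term of $F_{vu}+F_{uv}$ belonging to a flagged $t<T$ is thus at least
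\[
\frac{\sqrt{2/3}}{5d\sqrt{1+\rho}}\cdot\frac{z_t}{z_{t+1}}>\frac{6\gamma}d\cdot\frac{z_t}{z_{t+1}}\,.
\]
Now sum \eqref{eq-zigzag} over both sequences and all trajectories. Since time $0$ is always flagged, the right-hand sides add up to at least $(\hA_u+\hA_v)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Choose $\zeta$ with $C_1\zeta\le\gamma/2$, and work on the event of Lemma~\ref{lem-score}. If $uv$ is not an edge, then $F_{vu}=F_{uv}=0$, and the pair is not returned. Let $uv$ be an edge with $A_u+A_v\ge4\zeta^{-4}d^2L$. Then $B_{uv}\ge2\zeta^{-4}d^2L$, which means that $\hA_u+\hA_v\ge B_{uv}/2$. Lemma~\ref{lem-zigzag} gives $\mathcal S_{uv}>(\frac32-\frac12)\gamma B_{uv}/d$, so the edge is returned.
\end{proof}

\section{Proof of Theorem~\ref{thm-negative}}\label{sec-negative}

By enlarging $C$, we may assume that $n$ is large. Write $\mathbf X$ for the observations. For an edge $e$ of $G$, let $\mathcal L_e=\Pb_{G-e}[\mathbf X]/\Pb_G[\mathbf X]$ be the likelihood ratio. The theorem reduces to the following statement about a fixed graph.

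\begin{proposition}\label{prop-main}
There is $c=c(\rho,\delta)>0$ such that for $d\ge n^\delta$ and $G\in\D(n,d,\rho)$,
\[
\Pb_G\Big[\Amin\le cd^2\log n,\ \sum_e\mathcal L_e<\sqrt d\,\Big]=O(d^{-1/2})\,.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-negative} assuming Proposition~\ref{prop-main}]
A change of measure gives
\[
\Pb_G\Big[\tG=G,\ \sum_e\mathcal L_e\ge\sqrt d\,\Big]\le d^{-1/2}\sum_e\Pb_{G-e}[\tG=G]\,.
\]
In case (a) the right-hand side is at most $d^{-1/2}$. In case (b), multiply by $\Pb[G^*=G]\le99\,\Pb[G^*=G-e]$ and sum over $G\in\D(n,d,\rho)$. The events $\{\tG=G,\ G^*=G-e\}$ are disjoint, so the total is at most $99d^{-1/2}$. In both cases Proposition~\ref{prop-main} bounds the remaining probability.
\end{proof}

\subsection{Key lemmas regarding voter model dynamics}

Assume from now on that all degrees are at least $3$. Consider an edge $e=uw$ and a site $(m,t,w)$ with $t\ge1$. Let $D\ge1$ be the number of vertices of $N_w$ that hold the opinion $x_u^{(t-1)}$ at time $t-1$. This site contributes a factor $1+z$ to $\mathcal L_e$, where
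\begin{equation}\label{eq-factor}
1+z=\frac{d_w}{d_w-1}\cdot\frac{D-1}D\quad\text{if }x_w^{(t)}=x_u^{(t-1)}\,,\qquad1+z=\frac{d_w}{d_w-1}\quad\text{otherwise}.
\end{equation}
The ratio $\mathcal L_e$ is the product of these factors over all rounds and both endpoints. Given the past, the two factors of a round are independent, and $z$ has mean $0$ and variance
\[
i_{wu}^{(t)}:=\frac{d_w-D}{D(d_w-1)^2}\le\frac1{d_w-1}\,.
\]
Define $I_e=\sum_{m,t}(i_{wu}^{(t)}+i_{uw}^{(t)})$. The sum $\sum_{u\in N_w}i_{wu}^{(t)}$ equals $d_w/(d_w-1)^2$ in a round that is effective for $w$, and vanishes otherwise. So every vertex set $U$ satisfies
\begin{equation}\label{eq-budget}
\sum_{e\subseteq U}I_e\le\frac{4\rho}d\sum_{w\in U}A_w\,.
\end{equation}

Let $\alpha=1/(64\rho^2)$. We call $U$ \emph{dense} if it spans more than $\alpha d|U|$ edges. The first lemma is the maximum principle. It does not require $d\ge n^\delta$.

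\begin{lemma}\label{lem-dense}
There are $K$ and $d_0$, depending only on $\rho$, such that for $d\ge d_0$ and $G\in\D(n,d,\rho)$:\\
\noindent (i) with probability at least $1-1/n$, there is a dense set on which $A_w\le K(\Amin+\log^3n)$;\\
\noindent (ii) there is a dense set on which $\E A_w\le K\min_v\E A_v$.
\end{lemma}

The second lemma concerns the sites at which the factor \eqref{eq-factor} vanishes. Let $s=\lceil d^{1/8}\rceil$.

\begin{definition}
The site $(m,t,w)$ is \emph{critical} for $e=uw$ if $D=1$, that is, if $u$ is a lone dissenter in $N_w$. It is a \emph{witness} for $e$ if, in addition, its arrow points to $u$. A witness is \emph{short-lived} if its progeny has at most $s$ sites, and no arrow runs along $e$, in either direction, in rounds $t+1,\dots,t+s$ of its trajectory.
\end{definition}

\begin{lemma}\label{lem-witness}
Let $d\ge n^\delta$ with $n$ large. Let $Z_w$ be the number of witnesses at the vertex $w$, over all its edges, and let $Z'_w$ count those that are not short-lived. With probability at least $1-1/n$, for all $w$,
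\[
Z_w\lesssim A_w/d+\log n\,,\qquad Z'_w\lesssim d^{-1/16}Z_w+s\log n\,.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app-key}.

\subsection{Proof of Proposition~\ref{prop-main}}

Let $\Lambda=c_1\log n$, where $c_1\in(0,\delta/4]$ is fixed in the next lemma. An edge $e$ is \emph{doubtful} if $I_e\le\Lambda+2$ and it has no witness. It is \emph{erasable} if $I_e\le\Lambda$ and it has at most $s$ witnesses, all of them short-lived.

\begin{lemma}\label{lem-doubtful}
If $c_1=c_1(\delta)$ is small enough, then with probability at least $1-1/n$ every doubtful edge has $\mathcal L_e\ge d^{-1/2}$.
\end{lemma}

\begin{proof}
Let $b=\lceil8/\delta\rceil$. There is $C_b$ such that $\max\{1+z,1/2\}^{-b}\le1-bz+C_bz^2$ for all $z\ge-1$. Taking the product over the factors of $\mathcal L_e$, we obtain
\[
\E\Big[e^{-C_bI_e}\prod\max\{1+z,1/2\}^{-b}\Big]\le1\,.
\]
If $e$ has no witness, then every factor \eqref{eq-factor} is at least $1/2$, and the product equals $\mathcal L_e^{-b}$. So the probability that $e$ is doubtful and $\mathcal L_e<d^{-1/2}$ is at most $d^{-b/2}e^{C_b(\Lambda+2)}$. This is at most $n^{-3}$ if $c_1\le1/(2C_b)$ and $n$ is large. A union bound over the edges completes the proof.
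\end{proof}

The central step shows that many erasable edges force many doubtful ones.

\begin{lemma}\label{lem-switch}
Let $\mathcal B$ be the event that at least $r>0$ edges are erasable and at most $d$ edges are doubtful. Then $\Pb[\mathcal B]\le3e^{\Lambda+1}ds^2/r$.
\end{lemma}

\begin{proof}
Let $\omega\in\mathcal B$ be an outcome, and let $e$ be erasable in $\omega$. Redirect the arrow of each witness $(m,t,w)$ for $e$ to one of the other $d_w-1$ neighbors of $w$, and keep all other arrows and all initial opinions. To each outcome $\omega'$ obtained in this way, let $\omega$ send the mass $\prod(d_w-1)^{-1}$, where the product runs over these witnesses. If there are none, then $\omega'=\omega$. Each erasable edge accounts for mass $1$, so $\omega$ sends at least $r$ in total. Since all outcomes are equally likely, it suffices to show that no outcome receives more than $3e^{\Lambda+1}ds^2$.

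\emph{Effect of one switching.} A site outside the progenies in $\omega$ of the redirected sites keeps its backward path, and hence its opinion. So at most $s^2$ sites change their opinion. It follows that every edge $f$ satisfies
\begin{equation}\label{eq-stable}
|I_f(\omega)-I_f(\omega')|\le\frac{2s^2}{d/\rho-1}\le1\,.
\end{equation}
The progeny of a short-lived witness at time $t_0$ lies within the times $t_0,\dots,t_0+s-1$, and no arrow of $\omega$ runs along $e$ in rounds $t_0+1,\dots,t_0+s$. Hence, whenever an arrow of $\omega$ runs along $e$ in a round $t$, the configuration at time $t-1$ is the same in $\omega$ and $\omega'$. This has two consequences. The redirected sites are still critical for $e$ in $\omega'$. The remaining arrows along $e$ are still not witnesses, so $e$ has no witness in $\omega'$.

\emph{Mass received through one edge.} Fix $\omega'$ and an edge $e$ through which it receives mass. The sender is determined by the set of redirected sites, which is a set of sites critical for $e$ in $\omega'$. A critical site at $w$ contributes exactly $1/(d_w-1)$ to $I_e$. So the mass received through $e$ is at most
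\[
\prod_{\text{critical sites}}\Big(1+\frac1{d_w-1}\Big)\le e^{I_e(\omega')}\le e^{\Lambda+1}\,.
\]

\emph{Number of edges.} Fix one pair $(\omega,e)$ that sends mass to $\omega'$. Let $f\ne e$ be any other edge through which $\omega'$ receives mass, from any sender. Then $f$ has no witness in $\omega'$, and $I_f(\omega')\le\Lambda+1$. By \eqref{eq-stable}, $I_f(\omega)\le\Lambda+2$. If $f$ has no witness in $\omega$, then it is doubtful in $\omega$, and there are at most $d$ such edges.

Otherwise $f$ has a witness $(m,t,y)$ in $\omega$. Its arrow was not redirected, yet it is not a witness in $\omega'$. So some neighbor of $y$ has changed its opinion at time $t-1$. At most $ds^2$ sites have this property, and each carries only one arrow.

In total, $\omega'$ receives mass through at most $1+d+ds^2\le3ds^2$ edges.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-main}]
Set $c=\alpha c_1/(32\rho K)$. Suppose that $\Amin\le cd^2\log n$, and that the events of Lemmas~\ref{lem-dense}(i), \ref{lem-witness} and~\ref{lem-doubtful} hold. Then there is a dense set $U$ on which $A_w\le2Kcd^2\log n$. By \eqref{eq-budget}, at most $\alpha d|U|/4$ edges inside $U$ have $I_e>\Lambda$.

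For $w\in U$ we have $Z_w\lesssim d\log n$ and $Z'_w\lesssim d^{15/16}\log n$. So the number of edges inside $U$ that have more than $s$ witnesses, or a witness that is not short-lived, is at most
\[
\sum_{w\in U}(Z_w/s+Z'_w)=o(d|U|)\,.
\]
A dense set has $|U|\ge2\alpha d$. Thus at least $\alpha d|U|/2\ge\alpha^2d^2$ edges are erasable.

Apply Lemma~\ref{lem-switch} with $r=\alpha^2d^2$. Since $e^\Lambda\le d^{1/4}$ and $s^2\le4d^{1/4}$, we get $\Pb[\mathcal B]=O(d^{-1/2})$. Outside $\mathcal B$, more than $d$ edges are doubtful, and so $\sum_e\mathcal L_e\ge\sqrt d$. The excluded events have total probability at most $3/n+O(d^{-1/2})$.
\end{proof}

\section{Proof of Theorems~\ref{thm-tau} and~\ref{thm-sparse}}

\subsection{The coalescence time of a neighborhood}

\begin{proof}[Proof of Theorem~\ref{thm-tau}]
(a) Let $A$ be the number of effective rounds for $v$ in one trajectory. By \eqref{eq-duality} and the Markov property, the expected number of effective rounds among $t,\dots,T$, given the history up to time $t-1$, is at most $\tau_v$. Hence $\E A^2\le2\tau_v\E A$. With $\theta=1/(2\tau_v)$,
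\[
\E e^{-\theta A}\le1-\theta\E A+\tfrac12\theta^2\E A^2\le1-\tfrac12\theta\E A\le\tfrac78\,.
\]
By independence of the trajectories, $\Pb[A_v\le M\tau_v/8]\le e^{-M/16}$. The hypothesis gives both $M\ge C\log(n/\varepsilon)$ and $M\tau\ge Cd^2\log(n/\varepsilon)$. The claim follows from a union bound and Theorem~\ref{thm-main}.

(b) We have $\E\Amin\le M\tau$, so $\Amin\le20M\tau$ with probability at least $0.95$. Now apply Theorem~\ref{thm-negative}.

(c) Since $\tau\ge1$, taking $c$ small forces $d$ to be large. Consider one trajectory. By Lemma~\ref{lem-dense}(ii) and \eqref{eq-budget}, some edge $e$ satisfies
\[
\iota:=\E I_e\le\frac{4\rho K\tau}{\alpha d^2}\le\frac1{10}\,.
\]
Let $R_t$ be the likelihood ratio of $G-e$ to $G$ up to time $t$, a martingale of mean $1$. Let $R$ be its value at the first time it is at least $4$, or at time $T$ if there is no such time. The inequality $\sqrt{1+z}\ge1+z/2-z^2/2$ gives
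\[
\E\big[\sqrt{R_{t-1}}-\sqrt{R_t}\mid\text{past}\big]\le\tfrac12\sqrt{R_{t-1}}\,\big(i_{wu}^{(t)}+i_{uw}^{(t)}\big)\,.
\]
Summing up to the stopping time yields $1-\E\sqrt R\le\iota$, and so $\E(\sqrt R-1)^2\le2\iota$. For $x\ge4$ we have $\sqrt x\le2(\sqrt x-1)^2$. Therefore
\[
\E\sqrt{R_T}\ge\E\big[\sqrt R\,;\,R<4\big]\ge1-5\iota\ge e^{-10\iota}\,.
\]
This affinity is multiplicative over independent trajectories. By Cauchy--Schwarz, the two error probabilities add up to at least
\[
\sum_{\mathbf X}\min\{\Pb_G[\mathbf X],\Pb_{G-e}[\mathbf X]\}\ge\frac12\Big(\sum_{\mathbf X}\sqrt{\Pb_G[\mathbf X]\,\Pb_{G-e}[\mathbf X]}\Big)^2\ge\frac12e^{-20M\iota}\,.\qedhere
\]
\end{proof}

\subsection{Graphs of bounded degree}

Let $\mathcal K_v$ be the set of ancestors of $v$ at times $0,\dots,T$ of one trajectory, so that $K_v=|\mathcal K_v|$.

\begin{lemma}\label{lem-harris}
For $\theta\in(0,1)$ we have $\E\theta^{K_v}\le\exp(-(1-\theta)\E K_v)$.
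\end{lemma}

\begin{proof}
Let $S,S'$ be disjoint vertex sets. Run the voter model with the opinion $+1$ on $S$, $-1$ on $S'$ and $0$ elsewhere. Then $\mathcal K_v$ misses $S$ exactly when $v$ never holds $+1$, and it misses $S'$ exactly when $v$ never holds $-1$.

The same process can be generated as follows. In each round, each vertex $u$ draws an independent uniform $j\in[d_u]$ and takes the $j$-th smallest of its neighbors' opinions. All opinions are nondecreasing functions of these draws. So the first event is decreasing and the second is increasing. By Harris' inequality for independent variables \cite{Har60}, the probability that both occur is at most the product of their probabilities. Induction gives
\[
\Pb[\mathcal K_v\cap S=\varnothing]\le\prod_{u\in S}\big(1-\Pb[u\in\mathcal K_v]\big)\,.
\]
Now let $S$ contain each vertex independently with probability $1-\theta$. Averaging over $S$, we obtain $\E\theta^{K_v}\le\prod_u(1-(1-\theta)\Pb[u\in\mathcal K_v])$, and the lemma follows.
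\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sparse}]
(a) Fix $v$ with $d_v\ge2$, and let $A$ be its number of effective rounds in one trajectory. Put $g_0=1$. For $1\le t<T$, let $g_t$ indicate that round $t$ is effective for some neighbor of $v$. If $g_t=1$, then, given the history before time $t$, some neighbor of $v$ takes each value at time $t$ with probability at least $1/d$, independently of the other neighbors. Round $t+1$ is then effective for $v$ with probability at least $1/d$. Hence $\E\exp(-A+\frac1{2d}\sum_tg_t)\le1$, and Cauchy--Schwarz gives
\[
\big(\E e^{-A/2}\big)^2\le\E\exp\Big(-\frac1{2d}\sum_tg_t\Big)\,.
\]

If $x_v^{(t+1)}\ne x_v^{(t-1)}$, then $g_t=1$, because the neighbor copied by $v$ saw both opinions in round $t$. Given the arrows, $v$ receives a new ancestor at no fewer than $K_v-2$ of the times $2,\dots,T$. At these times its opinion differs from the one it held two steps earlier with probability $1/2$, independently. Let $\theta=(1+e^{-1/(2d)})/2$, so that $\theta^2\ge e^{-1/(2d)}$ and $1-\theta\ge1/(8d)$. By Lemma~\ref{lem-harris},
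\[
\big(\E e^{-A/2}\big)^2\le e^{-1/(2d)}\,\E\theta^{K_v-2}\le e^{-\kappa/(8d)}\,.
\]
Thus $\Pb[A_v\le M\kappa/(16d)]\le e^{-M\kappa/(32d)}$. Every edge of $G$ has an endpoint of degree at least $2$, and $G\in\D(n,d,d)$. A union bound and Theorem~\ref{thm-main} prove (a).

(b) Choose $v$ with $\E K_v=\kappa$. Suppose that exchanging $v$ with any one of its neighbors were an automorphism. Then all vertices of $N_v\cup\{v\}$ would have the same closed neighborhood, and the connected graph $G$ would be complete. So exchanging $v$ with some $u\in N_v$ produces a graph $G'\ne G$.

When $u$ first holds a label before time $T$, it passes that label to $v$ in the next round with probability at least $1/d$. Hence $\E K_u\le1+d\kappa\le(d+1)\kappa$. By Jensen's inequality, $u$ and $v$ both hold the opinion $1$ throughout a trajectory with probability at least $\E2^{-K_u-K_v}\ge2^{-(d+2)\kappa}$. If this happens in all $M$ trajectories, then the exchange leaves $\mathbf X$ unchanged, and $\Pb_G[\mathbf X]=\Pb_{G'}[\mathbf X]$. Therefore $\sum_{\mathbf X}\min\{\Pb_G[\mathbf X],\Pb_{G'}[\mathbf X]\}\ge2^{-(d+2)M\kappa}$, which proves (b).
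\end{proof}

\appendix

\section{Deferred proofs from Section~\ref{sec-negative}}\label{app-key}

\subsection{Proof of Lemma~\ref{lem-dense}}

We regard measures on $[n]$ as row vectors, and $|\mu|$ denotes total mass. A vertex set is \emph{$a$-sparse} if each of its subsets $U$ spans at most $ad|U|$ edges. A set that is not $\alpha$-sparse contains a dense set.

\medskip\noindent\textbf{Step 1: a concave substitute for $A_w$.} Let $k=\alpha d/32$, which is at least $1$ if $d_0$ is large. Put $\phi(z)=kz/(1+kz)$ and
\[
\psi(z)=\phi(z)+\phi(1-z)-\phi(1)=\frac{k^2z(1-z)}{1+k}\Big(\frac1{1+kz}+\frac1{1+k(1-z)}\Big)\,.
\]
The function $\psi:[0,1]\to[0,1]$ is concave and symmetric about $1/2$. It vanishes at $0$ and $1$, and it is at least $k/(8d)=\alpha/256$ on $[1/d,1-1/d]$. We have the identity
\[
\phi(Z)=\phi(z)+\phi'(z)(Z-z)-\frac{k^2(Z-z)^2}{(1+kz)^2(1+kZ)}\,.
\]
Let $Z$ be a convex combination of independent Bernoulli variables with coefficients at most $b$, and let $z=\E Z$. Then $\Var Z\le bz(1-z)$. Applying the identity to $Z$ and to $1-Z$ gives
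\begin{equation}\label{eq-psi}
\E\psi(Z)\ge\big(1-(1+k)b\big)\psi(z)\,.
\end{equation}

Define $\Psi(0)=0$, and for $\mu\ne0$,
\[
\Psi(\mu)=\sum_{m=1}^M\sum_{t=0}^{T-1}|\mu|\,\psi\Big(\frac{\mu\cdot\mathbf x_m^{(t)}}{|\mu|}\Big)\,.
\]
This functional is nonnegative and homogeneous. By concavity it is superadditive, and so it is monotone in $\mu$. Moreover,
\begin{equation}\label{eq-Psi-A}
\frac\alpha{256}A_w\le\Psi(P(w,\cdot))\le A_w\,.
\end{equation}

\medskip\noindent\textbf{Step 2: leaving a sparse set.} Fix a vertex $v$ and a $2\alpha$-sparse set $S$. By repeatedly removing a vertex of smallest degree, we can orient the edges inside $S$ with all out-degrees at most $4\alpha d$. The matrix of this orientation has row sums at most $4\alpha d$ and column sums at most $d$, so its $\ell^2$ operator norm is at most $2\sqrt\alpha\,d$. Hence the restriction of $P$ to $S\times S$ has norm at most $4\sqrt\alpha\,\rho=1/2$. The same bound by row and column sums gives $\|P\|\le\sqrt\rho$.

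Set $\nu_1=P(v,\cdot)$. Given $\nu_j$, obtain $\mu_j$ by deleting all atoms larger than $2^{-j}/(\alpha d)$, and set $\nu_{j+1}=(\mu_j\one_S)P$. The norm bounds give $\|\mu_j\one_S\|_2^2\le4^{1-j}\rho/d$ and then $\|\nu_j\|_2^2\le16\rho^24^{-j}/d$. So the mass deleted at step $j$ is at most $2^j\alpha d\,\|\nu_j\|_2^2\le2^{-j}/4$.

Let $J$ be the first index with $|\mu_J|<1/4$. Since $|\mu_j|\le n2^{-j}/(\alpha d)$, we have $J=O(\log n)$. The measure
\[
\xi_{v,S}:=\sum_{j<J}\mu_j\one_{S^c}
\]
is supported outside $S$. Its mass lies in $[1/2,1]$, because at most $1/4$ was deleted and less than $1/4$ remains in $\mu_J$.

\medskip\noindent\textbf{Step 3: comparison with $A_v$.} Let $j<J$. The atoms of $\mu_j/|\mu_j|$ are at most $b=4\cdot2^{-j}/(\alpha d)$, and $(1+k)b\le2^{-j}/4$. By \eqref{eq-psi}, for $t\ge1$ the conditional mean of the term $(m,t)$ of $\Psi(\mu_j)$ is at least $1-2^{-j}/4$ times the term $(m,t-1)$ of $\Psi(\mu_jP)$. For $t=0$ the same holds with the term $(m,T-1)$, because $\psi$ is largest at $1/2$. So the conditional means add up to at least $(1-2^{-j}/4)\Psi(\mu_jP)$.

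By \eqref{eq-relative} with $\theta=1/(4J)$, with probability at least $1-n^{-5}$,
\[
\Psi(\mu_j)\ge\Big(1-\frac1{4J}\Big)\Big(1-\frac{2^{-j}}4\Big)\Psi(\mu_jP)-20J\log n\,.
\]
Superadditivity and \eqref{eq-Psi-A} give
\[
\Psi(\mu_jP)\ge\Psi(\mu_{j+1})+\frac\alpha{256}\sum_{w\notin S}\mu_j(w)A_w\,.
\]
We iterate these bounds, starting from $A_v\ge\Psi(\mu_1)$. The product of the prefactors is at least $1/2$. Thus with probability at least $1-Jn^{-5}$,
\begin{equation}\label{eq-harnack}
\sum_w\xi_{v,S}(w)A_w\le K_0(A_v+\log^3n)\,,
\end{equation}
where $K_0=K_0(\rho)$. If we take expectations instead of using \eqref{eq-relative}, the same iteration gives
\begin{equation}\label{eq-harnack-mean}
\sum_w\xi_{v,S}(w)\,\E A_w\le K_0\,\E A_v\,.
\end{equation}

\medskip\noindent\textbf{Step 4: one measure for all sparse sets.} The set of quiet vertices is random, and there are too many candidates for a union bound. We use the minimax theorem instead. Fix $v$ and consider the following finite game. One player picks a $2\alpha$-sparse set $S$, the other picks an $\alpha$-sparse set $Q$, and the first player receives $\xi_{v,S}(Q^c)$.

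Against a random $Q$, take $S=\{w:\Pb[w\in Q]\ge3/4\}$. Each edge inside a set $U\subseteq S$ lies inside $U\cap Q$ with probability at least $1/2$. So $U$ spans at most $2\alpha d|U|$ edges, and $S$ is a legal move. Each $w\notin S$ lies outside $Q$ with probability more than $1/4$, so the expected payoff is at least $1/8$.

By the minimax theorem, there is a deterministic convex combination $\xi_v$ of the measures $\xi_{v,S}$ such that
\begin{equation}\label{eq-game}
\xi_v(Q^c)\ge1/8\quad\text{for every $\alpha$-sparse set }Q\,.
\end{equation}
By Carath\'eodory's theorem, we may assume that it involves at most $n+1$ sets $S$. If $d_0$, and hence $n$, is large, a union bound shows that with probability at least $1-1/n$ the bound \eqref{eq-harnack} holds for all $v$ with $\xi_v$ in place of $\xi_{v,S}$.

On this event, choose $v$ with $A_v=\Amin$, and let $Q=\{w:A_w\le16K_0(\Amin+\log^3n)\}$. Markov's inequality gives $\xi_v(Q^c)\le1/16$. By \eqref{eq-game}, $Q$ is not $\alpha$-sparse, which proves (i) with $K=16K_0$. Part (ii) follows in the same way from \eqref{eq-harnack-mean}.\qed

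\subsection{Proof of Lemma~\ref{lem-witness}}

We first show that the progeny of a given site $(m,t,w)$ has more than $s$ sites with probability $O(s^{-1/2})$. For this bound we may continue the dynamics beyond time $T$. Let $V_j$ be the set of vertices in the progeny at time $t+j$, and put $Y_j=\sum_{y\in V_j}d_y/d$.

Given $V_j$, each vertex $y$ joins $V_{j+1}$ independently with probability $b_y=|N_y\cap V_j|/d_y$. Since $G$ is undirected, $(Y_j)$ is a martingale. If $|V_j|\le s$, then $b_y\le1/2$ for all $y$, and
\[
\Var(Y_{j+1}\mid V_j)=\sum_y(d_y/d)^2\,b_y(1-b_y)\ge\frac{Y_j}{2\rho}\ge\frac{|V_j|}{2\rho^2}\,.
\]
A centered variable $X$ with $|X|\le1$ satisfies $\E e^{-X}\ge1+\E X^2/3\ge\exp(\E X^2/4)$. Let $\theta=s^{-1/2}$, and stop at the first $j$ for which $V_j$ is empty or $\sum_{i\le j}|V_i|>s$. This happens by step $s$. Up to that time,
\[
\exp\Big(-\theta Y_j-\frac{\theta^2}{8\rho^2}\sum_{i<j}|V_i|\Big)
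\]
is a submartingale. It starts at no less than $1-\theta$ and never exceeds $1$. If the progeny has more than $s$ sites, then it stops at a value at most $e^{-1/(8\rho^2)}$, because $Y_j\ge|V_j|/\rho$. So this event has probability $O(\theta)$.

The edge of a witness is used in the next $s$ rounds with probability at most $2s\rho/d$. Hence, given everything up to round $t$, a witness in round $t$ fails to be short-lived with probability $O(d^{-1/16})$. Whether it does is decided by round $t+s$. Split the rounds according to the residue of $t$ modulo $s$, and apply the first bound in \eqref{eq-relative} to each class with $y=4\log n$. Summing over the classes gives the bound on $Z'_w$.

A neighborhood of size at least $3$ has at most one lone dissenter. So a round produces a witness at $w$ with conditional probability at most $\rho/d$ if it is effective for $w$, and never otherwise. Another application of \eqref{eq-relative} gives the bound on $Z_w$. The total failure probability is at most $n(s+1)n^{-4}\le1/n$.\qed

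\section{Proof of Corollary~\ref{cor-expander}}

Let $\pi$ be the stationary distribution, so that $1/(\rho n)\le\pi_v\le\rho/n$. As in \cite{DHS25}, we use the martingale $W_t=\sum_v\pi_vx_v^{(t)}$.

\medskip\noindent\textbf{Upper bound in (a).} It suffices to show that consensus takes expected time $O(n)$, since then $\tau\lesssim\min\{T,n\}$ by \eqref{eq-duality}. Such bounds are well known \cite{CEOR13,BGKM16}, and we include a short proof for our dynamics.

Condition on a configuration $\mathbf x^{(t)}$ that is not a consensus. By symmetry, assume $z=W_t\le1/2$, and note that $z\ge1/(\rho n)$. The variable $Z=W_{t+1}$ has variance
\[
V=\sum_v\pi_v^2\,p_v^{(t+1)}\big(1-p_v^{(t+1)}\big)\ge\frac{(1-\lambda^2)z(1-z)}{\rho n}\,,
\]
and $\E(Z-z)^3\le\rho V/n\le\rho^2zV$. The binary entropy $h$ satisfies $-h''(y)\ge1/y$. By Taylor's theorem and Cauchy--Schwarz,
\[
h(z)-\E h(Z)\ge\E\frac{(Z-z)^2}{2(Z+z)}\ge\frac{V^2}{2\E[(Z-z)^2(Z+z)]}\gtrsim\frac Vz\gtrsim\frac1n\,.
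\]
Since $0\le h\le\log2$, the expected consensus time is $O(n)$.

\medskip\noindent\textbf{Lower bound in (a).} Let $T'=\min\{T,\lfloor n/(1000\rho)\rfloor\}$. We have $\E(W_t-1/2)^2\le\rho(t+1)/(4n)$. By Doob's inequality, $W_t$ leaves $[1/4,3/4]$ before time $T'$ with probability at most $0.004$. So with probability at least $0.99$, it stays in this interval before time $T'$ in at least half of the trajectories.

Choose an integer $b=O(\log n)$ with $n\lambda^b=o(1)$. Trace back two independent uniform neighbors of $v$ from time $t-1$, for $b$ steps or until time $0$. The two paths meet with probability at most $(b+1)\rho/d=o(1)$. After $b$ steps, their endpoints are within total variation distance $o(1)$ of two independent samples from $\pi$.

Hence, for $t>b$, round $t$ is effective for $v$ with probability at least $1/4$, given any history up to time $t-1-b$ with $W_{t-1-b}\in[1/4,3/4]$. For $t\le b$ the same bound holds given the earlier trajectories. Apply the second bound in \eqref{eq-relative}, with $\theta=1/2$ and $y=3\log n$, to each residue class of $t$ modulo $b+1$. With probability at least $0.95$, we obtain $\Amin\ge MT'/16-O(\log^2n)$. The error term is negligible when $M\min\{T,n\}\ge d^2$. The statement about the threshold now follows from Theorems~\ref{thm-main} and~\ref{thm-tau}(b).

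\medskip\noindent\textbf{Part (b).} Clearly $K_v\le T+1$. Let $H$ be the number of ordered pairs of times in $\{0,\dots,T\}$ at which $v$ has the same ancestor. By Cauchy--Schwarz, $K_vH\ge(T+1)^2$, and so $\E K_v\ge(T+1)^2/\E H$. For $t'<t$, reversibility bounds the probability that the two backward paths meet by
\[
\sum_{j=0}^{t'}\sum_yP^{t-t'+j}(v,y)P^j(v,y)\le\rho\sum_{j=0}^{t'}P^{t-t'+2j}(v,v)\lesssim\frac Tn+\lambda^{t-t'}\,.
\]
Thus $\E H\lesssim T+T^3/n\lesssim T$ for $T\le\sqrt n$, and $\kappa\asymp T$. Theorem~\ref{thm-sparse}(a) gives the last assertion.\qed

\end{document}
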